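# A Short Proof for One-Pass Monotone Non-Submodular Maximization on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the maximization of a normalized monotone function with diminishing-return (DR) ratio $\gamma>0$ on the integer lattice, under a box constraint and a cardinality bound $k$, when the elements arrive in a stream. Tan, Sun, Xu, and Zou gave a one-pass algorithm with ratio $\min\{(1-\varepsilon)\gamma/2^{\gamma},\,1-1/(\gamma^w2^{\gamma})\}$, where $\gamma^w$ is the weak DR ratio. It uses $O(k/\varepsilon^2)$ memory and $O(\frac{\log k}{\varepsilon}\log\frac k\varepsilon)$ queries per element. We give a short proof of these guarantees by means of a pared-down algorithm. The proof never estimates the optimal value. It looks only at the lowest target value that the algorithm failed to reach. It yields the stronger ratio $\gamma/(1+\gamma+\varepsilon)$ with $O(k/\varepsilon)$ memory and $O(\varepsilon^{-1}\log^2k)$ queries per element, and the algorithm need not know $\gamma$.

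**Key words:** integer lattice; DR ratio; streaming algorithm; cardinality constraint

## 1 Introduction

A set function is submodular if the gain from an element can only decrease as the set grows. For a monotone submodular function under a cardinality constraint, Nemhauser et al. [1] proved that the greedy algorithm has ratio $1-1/\mathrm e$. In applications such as budget allocation, an element can be chosen several times, and returns may diminish only approximately. Soma and Yoshida [2] handled multiple copies by combining thresholds with binary search on the integer lattice. Kuhnle et al. [3] extended this method to functions with positive DR ratio. They observed that binary search still finds a suitable number of copies, which they call a pivot, although the test it uses is not monotone.

In the streaming model, Badanidiyuru et al. [4] obtained the ratio $1/2-\varepsilon$ for monotone submodular set functions by keeping one solution for each of a geometric sequence of guesses of the optimum. Kazemi et al. [5] reduced the memory to $O(k/\varepsilon)$ by using the best value found so far to discard low guesses. Kuhnle [6] obtained the ratio $1/4-\varepsilon$ without guesses, by comparing each gain with the value already collected. Non-submodular set functions were treated by Wang et al. [7] and Li et al. [8]. On the lattice, Liu et al. [9] obtained the ratio $1-2^{-\gamma}-\varepsilon$ with $O(k/(\gamma\varepsilon))$ memory. (Refs. [8, 9] are quoted from memory, and we have not compared their proofs with ours.) Tan et al. [10] extended Ref. [7] to the lattice. Their main result, Theorem 3 of Ref. [10], is the one reproved here.

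The shortest earlier route to that result that we know is the analysis of Ref. [5] combined with the pivots of Ref. [3]. Like the proof in Ref. [10], it bounds the optimum by singleton values, selects a guess close to the optimum, and checks that this guess is among those maintained. It then sums the accepted gains and argues separately according to whether the solution has used its whole budget.

Two changes remove these steps. First, we accept a vector by testing its total value against its size, so there are no accepted gains to sum. Second, we analyze the lowest target *above the value of the output*, rather than a guess near the optimum. The solution for that target was never discarded and cannot have used its whole budget, because either event would mean that the target had been reached.

The geometric grid comes from Ref. [4], pruning by the best value and the geometric series for the memory from Ref. [5], and the binary search from Refs. [2, 3]. Bounding rejected gains by the algorithm's own value is in the spirit of Ref. [6]. Our contribution is the way these ideas are combined, and the proof uses no result from the papers above.

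### 1.1 Problem

Let $G$ be a finite set, $k$ a positive integer, and $\boldsymbol c\in\{1,2,\dots,\infty\}^G$. Elements with capacity zero can be ignored. Write $D_{\boldsymbol c}=\{\boldsymbol x\in\mathbf N^G:\boldsymbol x\le\boldsymbol c\}$ and $|\boldsymbol x|=\sum_{e\in G}\boldsymbol x(e)$. Throughout, $f:D_{\boldsymbol c}\to\mathbf R_+$ is monotone nondecreasing and $f(\boldsymbol 0)=0$. A vector $\boldsymbol x$ is *feasible* if $\boldsymbol x\in D_{\boldsymbol c}$ and $|\boldsymbol x|\le k$. The problem is to find

$$OPT=\max\{f(\boldsymbol x):\boldsymbol x\text{ is feasible}\},\tag{1}$$

and $\boldsymbol s^*$ denotes a maximizer.

The elements $e$ arrive in arbitrary order, each with its capacity $\boldsymbol c(e)$, and $f$ is given by a value oracle. As in Ref. [10], memory is the total number of copies of elements in the stored vectors. Inside $O(\cdot)$, every logarithm is taken to be at least 1.

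### 1.2 Preliminary

Let $\chi_e$ be the unit vector of $e$, let $\boldsymbol x\vee\boldsymbol y$ be the coordinatewise maximum, and put $f(\boldsymbol y\,|\,\boldsymbol x)=f(\boldsymbol x+\boldsymbol y)-f(\boldsymbol x)$.

**Definition 1** [3] The *DR ratio* of $f$ is the largest $\gamma\in[0,1]$ such that

$$\gamma f(\chi_e\,|\,\boldsymbol y)\le f(\chi_e\,|\,\boldsymbol t)\quad\text{whenever }\boldsymbol t\le\boldsymbol y\text{ and }\boldsymbol y+\chi_e\in D_{\boldsymbol c}.$$

**Definition 2** [3] The *weak DR ratio* of $f$ is the largest $\gamma^w\in[0,1]$ such that, for all $\boldsymbol t\le\boldsymbol y$ in $D_{\boldsymbol c}$,

$$\gamma^w\big(f(\boldsymbol y)-f(\boldsymbol t)\big)\le\sum_{e:\,\boldsymbol y(e)>\boldsymbol t(e)}\big(\boldsymbol y(e)-\boldsymbol t(e)\big)f(\chi_e\,|\,\boldsymbol t).$$

Telescoping gives $\gamma\le\gamma^w$. We assume $\gamma>0$, and the only fact about $\gamma^w$ that we use is $0<\gamma^w\le1$.

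**Remark 1** Theorem 3 of Ref. [10] is phrased in terms of Algorithm 4 of that paper. We read it as asserting that an algorithm with the stated guarantees exists, and we prove this with Algorithm 2 below. We make no claim about the pseudocode printed there, which needs small repairs. For example, its guesses are all at least 1, so it has no guess when the values of $f$ are very small.

Section 2.1 describes the algorithm, and Section 2.2 contains the complete proof. Section 2.3 gives an optional variant with fewer queries, and Section 3 concludes.

## 2 Main Result

### 2.1 One-pass streaming algorithm

Fix $\varepsilon\in(0,1)$ and call the members of $V=\{(1+\varepsilon)^q:q\in\mathbf Z\}$ *targets*. For a target $v$, a vector $\boldsymbol x$ is *$v$-good* if it is feasible and

$$f(\boldsymbol x)\ge\frac vk\,|\boldsymbol x|.$$

Algorithm 1 adds copies of $e$ to a $v$-good vector and stops at a point where one more copy would destroy this property.

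**Algorithm 1 BinarySearch$(\boldsymbol x,e,v)$**

```
Input: a v-good vector x, an element e, a target v.
1  lo ← 0;  hi ← k + 1
2  while hi > lo + 1 do
3      a ← ⌊(lo + hi)/2⌋
4      if x + a·χ_e is v-good then lo ← a else hi ← a
5  return x + lo·χ_e
```

At all times $\boldsymbol x+lo\cdot\chi_e$ is $v$-good and $\boldsymbol x+hi\cdot\chi_e$ is not. Hence, after $O(\log k)$ queries, the search returns a vector $\boldsymbol t\ge\boldsymbol x$ such that

$$\boldsymbol t\text{ is }v\text{-good}\quad\text{and}\quad\boldsymbol t+\chi_e\text{ is not }v\text{-good}.\tag{2}$$

Algorithm 2 keeps the best vector $\boldsymbol b$ recorded so far and its value $L$. A target $v$ is *live* while $v>L$, and each live target has a vector $\boldsymbol s_v$. Zero vectors are not stored.

**Algorithm 2 Streaming algorithm**

```
Input: the stream G, an oracle for f, k, and ε.
1  b ← 0;  L ← 0;  s_v ← 0 for all v ∈ V (implicitly)
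2  for each arriving element e do
3      Record(χ_e)
4      for each v ∈ V with f(χ_e) < v ≤ k·f(χ_e) do
5          if v > L then
6              s_v ← BinarySearch(s_v, e, v)
7              Record(s_v)
8  return b

Record(x): if f(x) > L, then set b ← x and L ← f(x),
           and erase every s_v with v ≤ L.
```

The vector $\boldsymbol b$ is always feasible. Since $L$ never decreases, a target that is live at the end was live throughout, and its vector only grew.

### 2.2 Analysis

**Lemma 1** Initially and after each call of Record, every live target $v$ satisfies

$$|\boldsymbol s_v|\le\frac{kL}{v}<k.$$

**Proof** The vector $\boldsymbol s_v$ is either zero or an output of Algorithm 1 that has been passed to Record. So it is $v$-good and has value at most $L$. Thus $\frac vk|\boldsymbol s_v|\le f(\boldsymbol s_v)\le L<v$. ■

**Lemma 2** Let $v$ be live at the end, and let $\boldsymbol s$ be the final value of $\boldsymbol s_v$. For every $e$ with $\boldsymbol s(e)<\boldsymbol c(e)$, there is a vector $\boldsymbol t\le\boldsymbol s$ with $f(\chi_e\,|\,\boldsymbol t)<v/k$.

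**Proof** If $f(\chi_e)<v/k$, take $\boldsymbol t=\boldsymbol 0$. Otherwise $f(\chi_e)\le L<v\le kf(\chi_e)$, so Line 6 was executed for $e$ and $v$. Let $\boldsymbol t\le\boldsymbol s$ be its result. Since $|\boldsymbol s|<k$ by Lemma 1, the vector $\boldsymbol t+\chi_e\le\boldsymbol s+\chi_e$ is feasible. Formula (2) therefore gives

$$f(\boldsymbol t+\chi_e)<\frac vk\big(|\boldsymbol t|+1\big)\le f(\boldsymbol t)+\frac vk.\qquad■$$

**Theorem 1** Let $f$ be monotone with $f(\boldsymbol 0)=0$ and DR ratio $\gamma>0$, and let $\varepsilon\in(0,1)$. Algorithm 2 makes one pass, uses $O(k/\varepsilon)$ memory and $O(\varepsilon^{-1}\log^2k)$ queries per element, and returns a feasible vector $\boldsymbol b$ with

$$f(\boldsymbol b)\ge\frac{\gamma}{1+\gamma+\varepsilon}\,OPT.$$

**Proof** *Ratio.* Let $L=f(\boldsymbol b)$ be the final value. Take a target $v>L$, and let $\boldsymbol s$ be its final vector. Go from $\boldsymbol s$ to $\boldsymbol s\vee\boldsymbol s^*$ in at most $k$ unit steps. A step from $\boldsymbol y$ to $\boldsymbol y+\chi_e$ has $\boldsymbol y\ge\boldsymbol s$ and $\boldsymbol s(e)<\boldsymbol c(e)$. Hence $\gamma f(\chi_e\,|\,\boldsymbol y)<v/k$ by Lemma 2 and Definition 1. Summing over the steps and using monotonicity, we get

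$$\gamma\,(OPT-L)\le\gamma\big(f(\boldsymbol s\vee\boldsymbol s^*)-f(\boldsymbol s)\big)\le v.$$

The infimum of the targets above $L$ is at most $(1+\varepsilon)L$, including when $L=0$. Therefore

$$\gamma\,(OPT-L)\le(1+\varepsilon)L,\tag{3}$$

which rearranges to the stated ratio.

*Memory.* By Lemma 1, the live vectors together contain at most

$$\sum_{v\in V,\ v>L}\frac{kL}{v}\le k\sum_{j\ge0}(1+\varepsilon)^{-j}=k\Big(1+\frac1\varepsilon\Big)$$

copies of elements. The vector $\boldsymbol b$ and the vector being updated add $O(k)$.

*Queries.* Line 4 ranges over at most $\lceil\log_{1+\varepsilon}k\rceil=O(\varepsilon^{-1}\log k)$ targets, and each costs $O(\log k)$ queries. ■

**Corollary 1** (Theorem 3 of Ref. [10]) Under the assumptions of Theorem 1, there is a one-pass algorithm with $O(k/\varepsilon^2)$ memory, $O(\frac{\log k}{\varepsilon}\log\frac k\varepsilon)$ queries per element, and ratio

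$$\min\Big\{\frac{(1-\varepsilon)\gamma}{2^{\gamma}},\ 1-\frac1{\gamma^w2^{\gamma}}\Big\}.$$

**Proof** Algorithm 2 meets both resource bounds. If $L<(1-\varepsilon)\gamma2^{-\gamma}OPT$, then Formula (3) gives

$$OPT-L\le\frac{(1+\varepsilon)L}{\gamma}<\frac{OPT}{2^{\gamma}}\le\frac{OPT}{\gamma^w2^{\gamma}}.\qquad■$$

**Remark 2** The algorithm of Ref. [10] uses the value of $\gamma$, and its resource bounds are derived for $\varepsilon<\gamma$. Theorem 1 needs neither condition. Also, the ratio in Corollary 1 gives no information when $\gamma^w\le1/2$, whereas the ratio in Theorem 1 is positive for every $\gamma>0$.

### 2.3 Variant with fewer queries

This subsection is not needed for Corollary 1. Theorem 1 of Ref. [10] states the same ratio for a two-pass algorithm, with more memory but only $O(\frac{\log k}{\varepsilon}\log\frac{\log k}{\varepsilon})$ queries per element. We reach this bound in one pass by the standard device of trying only geometrically spaced numbers of copies.

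**Theorem 2** Under the assumptions of Theorem 1, the same ratio and memory bound can be achieved in one pass with $O(\frac{\log k}{\varepsilon}\log\frac{\log k}{\varepsilon})$ queries per element.

**Proof** Run Algorithm 2 with $\delta=\varepsilon/3$ in place of $\varepsilon$, and replace BinarySearch$(\boldsymbol x,e,v)$ as follows. Put $\tau=(1+\delta)v/k$, and let $u$ be the largest integer for which $\boldsymbol x+u\chi_e$ is feasible. Say that $a$ *passes* if $a\le u$ and $f(a\chi_e\,|\,\boldsymbol x)\ge a\tau$. Consider the sequence

$$0,\ 1,\ \lceil1+\delta\rceil,\ \lceil(1+\delta)^2\rceil,\ \dots,$$

ended at its first term above $k$. It has $O(\varepsilon^{-1}\log k)$ terms, of which the first passes and the last fails. With $O(\log\frac{\log k}{\varepsilon})$ queries, bisection finds consecutive terms $a<a'$ such that $a$ passes and $a'$ fails. Return $\boldsymbol x+\alpha\chi_e$, where $\alpha=\min\{a'-1,u\}$.

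Since $a\le\alpha\le(1+\delta)a$, we have $f(\alpha\chi_e\,|\,\boldsymbol x)\ge a\tau\ge\alpha v/k$. So the returned vector is $v$-good, and Lemma 1 still holds.

Lemma 2 holds with $\tau$ in place of $v/k$. Its first case is unchanged. In its second case, $\boldsymbol x+(\alpha+1)\chi_e\le\boldsymbol s+\chi_e$ is feasible, so $\alpha<u$ and $a'=\alpha+1\le u$. As $a$ passes and $a'$ fails, the unit steps from $\boldsymbol x+a\chi_e$ to $\boldsymbol x+a'\chi_e$ gain less than $(a'-a)\tau$ in total. One of them gains less than $\tau$, and it starts at a vector $\boldsymbol t\le\boldsymbol x+\alpha\chi_e\le\boldsymbol s$.

The proof of Theorem 1 now gives the memory bound, the number of searches per element, and $\gamma(OPT-L)\le(1+\delta)^2L\le(1+\varepsilon)L$. ■

Theorem 2 implies the guarantees of all three theorems of Ref. [10].

## 3 Conclusion

For normalized monotone functions with positive DR ratio, the one-pass guarantees of Tan et al. follow from two short facts. The vector of an unreached target $v$ has size at most $kL/v$, and each copy it left out had gain below $v/k$ at some smaller or equal vector. The first fact bounds the memory. The second, applied to the lowest unreached target, gives the ratio $\gamma/(1+\gamma+\varepsilon)$.
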